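# Diversity Maximization via Few Rounds of Distance Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many distances must be evaluated, and in how many adaptive rounds, to choose $k$ of $n$ points in a metric space with a large sum of pairwise distances. The small-size core-set algorithm of Epasto, Mirrokni and Zadimoghaddam evaluates all its distances in one round, and its guarantee falls from 1/2 to 1/4 as their number drops below $n^2/k$. We show that this fall is unavoidable in one round, and we determine what further rounds buy.

Our results concern randomized algorithms with a budget of at least $n$ queries. They hold up to any fixed $\varepsilon>0$ in the approximation factor, for $k\ge k_0(\varepsilon)$, and up to polylogarithmic factors in the budget. A near-linear budget gives factors 1/4, 1/3 and 1/2 in one, two and three rounds. In two rounds, the best possible factor steps up to 3/8, 1/2 and 1 at budgets $n+n^{4/3}/k$, $n+n^{4/3}/k^{2/3}$ and $n+n^2/k^2$. Additional rounds do not move the last step. The algorithms with factor at most 1/2 run in polynomial time, and the others in quasi-polynomial time.

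## 1 INTRODUCTION

Diversity maximization, also called max-sum dispersion or remote-clique, is a standard way to summarize a dataset. When the objects are documents, strings or long feature vectors, evaluating distances is expensive. One then wants to evaluate few of them, in a few large parallel batches.

Algorithm Distributed Diameter of Epasto et al. [6] does this in an extreme way. It scatters the points at random over $m$ machines, finds a heavy matching on each, and keeps the longest matched pairs. It never looks at a distance between two machines, so its roughly $n^2/(2m)$ evaluations are all fixed before any distance is seen. For large $k$ and $m$, its guarantee approaches 1/2 when $m\ll k$ and 1/4 when $m\gg k$.

Is the loss the price of fixing the evaluations in advance? If so, how much does a second or third look at the data recover? We answer both questions.

### 1.1 Preliminaries

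**Diversity Maximization.** Let $N$ be a set of $n$ points with metric $d$. For $S\subseteq N$, let $Div(S)$ be the sum of $d(u,v)$ over unordered pairs in $S$. We write $O$ for a $k$-set of maximum diversity.

**Definition 1.** *An $r$-round algorithm with $q$ queries accesses the metric through $r$ batches of pairs, at most $q$ pairs in total. It receives the distances of one batch before choosing the next, and finally returns a $k$-set $S$. It may be randomized. It has* factor $\alpha$ *if $\mathbb E[Div(S)]\ge\alpha\, Div(O)$ on every metric.*

**Average Distances.** For distributions $\mu,\nu$ on $N$, put $d(\mu,\nu)=\sum_{u,v}\mu(u)\nu(v)d(u,v)$. A point, set or tuple also denotes the uniform distribution on it, and terms with coefficient zero are omitted. Let $V=d(O,O)=2Div(O)/k^2$. The triangle inequality extends to distributions, so

$$d(\mu,\nu)\ge d(\mu,\mu)/2,\qquad\text{and in particular}\qquad d(O,\nu)\ge V/2. \tag{1}$$

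The constant in $O(\varepsilon)$ is absolute. Other hidden constants may depend on $\varepsilon$, and $\tilde O$ also hides a factor of at most $\log^4 n$.

### 1.2 Our Contributions

**Theorem 2.** *For every $\varepsilon>0$ there are $k_0$ and $c>0$ such that, for all $n\ge k\ge k_0$ and every row of the table:*

1. *Factor $\alpha-\varepsilon$ is achievable in $r$ rounds with $\tilde O(q^+)$ queries. The running time is polynomial if $\alpha\le 1/2$, and $n^{O(\log n)}$ if $\alpha=1$.*
2. *If $n\le q\le c\,q^-$, no $r$-round algorithm with $q$ queries has factor $\alpha+\varepsilon$, whatever its running time.*

| rounds $r$ | factor $\alpha$ | $q^+$ | $q^-$ |
|---|---|---|---|
| 1 | 1/4 | $n$ | $n^2/k$ |
| 1 | 1 | $n^2/k$ | – |
| 2 | 1/3 | $n$ | $n^{4/3}/k$ |
| 2 | 3/8 | $n+n^{4/3}/k$ | $n^{4/3}/k^{2/3}$ |
| 2 | 1/2 | $n+n^{4/3}/k^{2/3}$ | $n^2/k^2$ |
| $\ge3$ | 1/2 | $n$ | $n^2/k^2$ |
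| $\ge2$ | 1 | $n+n^2/k^2$ | – |

Each lower bound ends where the next algorithm begins. The theorem therefore determines the best factor for every $r$ and every $q\ge n$, outside polylogarithmic windows around the thresholds. The first row also shows that the 1/4 of [6] is tight for $m\gg k$. No choice of core-sets improves it unless some distance between machines is evaluated.

Factor 1/2 is the limit for polynomial time under the planted clique assumption [5]. It is attained by the matching algorithm of Hassin et al. [9] with $O(n^2)$ queries, and by the greedy algorithm [3, 5] with $O(nk)$ queries in about $k$ rounds. The better of greedy and [6] uses order $\min\{nk,n^2/k\}$ queries, which can be $n^{3/2}$. Zadicario and Milo [13] obtain $1/2-\varepsilon$ with $O(n\log k)$ calls to a set-value oracle, but they use $k$ sequential steps and a call may involve $k$ distances. We need $\tilde O(n)$ distances and three rounds, and two rounds are not enough when $k\le n^{1/2-\Omega(1)}$. Abboud et al. [1] gave a quasi-polynomial approximation scheme. Our last row gives one that makes two rounds of queries.

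Several ingredients come from earlier work. Estimating average distances by sampling is standard [10], as is using a sample to save rounds [12]. Setting very distant points aside follows [1]. Section 2.4 adapts exhaustive sampling [2, 8]. The $n^2/k^2$ barrier is the usual planted clique argument (see [11]). Nested clusters appear in the deterministic round lower bounds of Black et al. [4] for learning partitions. The main new parts are the algorithms of Sections 2.2 and 2.3 and the matching two-round lower bounds.

Our rounds count batches of queries rather than MapReduce rounds. We have not optimized the dependence on $\varepsilon$, which is doubly exponential in Section 2.2.

## 2 ALGORITHMS

We assume that $\varepsilon$ is small, that $L=1/\varepsilon$ is an integer, and that $k$ is large in terms of $\varepsilon$. Distinct points may be at distance zero.

### 2.1 Basic Tools and Factors 1/4 and 1/3

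Call a distribution $\mu$ *spread* if $\mu(u)\le(1+\varepsilon)/k$ for all $u$. An algorithm has *fractional factor* $\alpha$ if, given any $\varepsilon$ and an instance with all distances at most 1, it returns with probability at least $1-\varepsilon$ a spread $\mu$ with $d(\mu,\mu)\ge\alpha V-O(\varepsilon)$.

**Lemma 3.** *An algorithm with fractional factor $\alpha\le1$ yields one with factor $\alpha-O(\varepsilon)$ on all metrics. It uses the same number of rounds, $n$ more queries, and polynomial additional time.*

*Proof.* To round $\mu$, keep each $u$ independently with probability $(1-2\varepsilon)k\mu(u)\le1$, and then trim or pad to $k$ points. Given that two particular points are kept, trimming is needed with probability at most $\varepsilon$, by Chebyshev's inequality. After scaling, an instance with distances at most $D$ therefore gives expected diversity at least $\alpha Div(O)-O(\varepsilon)k^2D$.

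For a general metric, add to the first round all distances from a uniformly random point $u_0$. Let $\sigma$ be the sum of the $k$ largest, and let $Y=\{u:d(u,u_0)>\sigma/(\varepsilon k)\}$. Then $|Y|\le\varepsilon k$. Moving every point of $Y$ onto $u_0$ gives distances $d'\le 2\sigma/(\varepsilon k)$. From the end of the first round on, any queried value of $d$ determines the corresponding value of $d'$. Running the algorithm on $d'$ with accuracy $\varepsilon^2$ gives a $k$-set $S$ with

$$\mathbb E[Div'(S)]\ge\alpha Div'(O)-O(\varepsilon)k\sigma .$$

Return $Y\cup X$, where $X$ is a random $(k-|Y|)$-subset of $S\setminus Y$. With $s=\sum_{u\in Y}d(u,u_0)$, we have

- $Div(O)\le Div'(O)+ks$;
- $\mathbb E[Div(X)\mid S]\ge(1-2\varepsilon)(Div'(S)-|Y|\sigma)$;
- the distances between $Y$ and $X$ sum to at least $(k-|Y|)s-|Y|\sigma$.

Given $u_0$, the expected diversity is thus at least $(1-2\varepsilon)\alpha Div(O)-O(\varepsilon)k\sigma$.

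It remains to bound $\mathbb E\sigma$. For any two $k$-sets $A,B$, averaging over the $k$-subsets of $A\cup B$ gives $Div(A\cup B)\le6Div(O)$, and hence $d(A,B)\le6V$. Averaging over $A$ gives $d(N,O)\le6V$. By the triangle inequality through $O$, we have $\sigma/k\le d(u_0,O)+6V$. So $k\,\mathbb E\sigma\le12k^2V=24Div(O)$. ∎

For the rest of Section 2, all distances are at most 1.

**Landmarks.** A *stream* is a sequence of independent uniform points of $N$. Let $\lambda=\lceil C\log n\rceil$ for a large $C=C(\varepsilon)$. For $h\le n$, the *$h$-prefix* of a stream consists of its first $\lceil2\lambda n/h\rceil$ terms.

Each nonempty set $G$ that we use has its own stream, independent of everything that defines $G$. Its *landmarks* $\Lambda(G)$ are the first $\lambda$ terms that lie in $G$. They are independent and uniform in $G$. Put $\hat d(y,G)=d(y,\Lambda(G))$. By the Hoeffding and Chernoff bounds, the following hold except with probability $ne^{-\Omega(\varepsilon^2\lambda)}$:

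- **(L1)** $|\hat d(y,G)-d(y,G)|\le\varepsilon$ for all $y\in N$.
- **(L2)** If $|G|\ge h$, then $\Lambda(G)$ lies in the $h$-prefix.

Streams are drawn in advance, so a prefix can be queried before $G$ is known. We assume these and the other high-probability events below. An algorithm that would exceed its budget, or lacks a distance it needs, returns an arbitrary answer.

**Algorithm 1** Batch Greedy

1. Set $S_0=N$.
2. In round $j=1,\dots,r$, query $N\times\Lambda(S_{j-1})$. Let $S_j$ be the $k$ points $y$ with the largest $\sum_{i<j}\hat d(y,S_i)$.
3. Return $\mu=(S_0+\dots+S_r)/(r+1)$.

**Theorem 4.** *For fixed $r$, Batch Greedy makes $\tilde O(n)$ queries and has fractional factor $r/(2r+2)$.*

*Proof.* The output is spread. By (L1) and (1), $\sum_{i<j}d(S_j,S_i)\ge\sum_{i<j}d(O,S_i)-2j\varepsilon\ge j(V/2-2\varepsilon)$. Sum over $j$ and multiply by $2/(r+1)^2$. ∎

Our last tool is a sampled version of the greedy algorithm [3, 5]. It loses a factor of two only on pairs of points that it chooses itself. Let $R$ contain each point independently with probability $\pi=\min\{1,\lambda/k\}$.

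**Lemma 5.** *Suppose we are given $U\subseteq N$, a distribution $Q$, and estimates $\hat d(y,Q)$ with error at most $\varepsilon$ for all $y\in N$, all independent of $R$. Let $0\le j\le\min\{k,|U|\}$ and $p=j/k$. From the distances in $U\times(U\cap R)$, we can compute in polynomial time a* completion *$\mu=pZ+(1-p)Q$, where $Z$ is a $j$-subset of $U$. With probability at least $1-n^{-5}$, we also know $d(\mu,\mu)$ to within $O(\varepsilon)$, and every $j$-set $A\subseteq U$ satisfies*

$$d(\mu,\mu)\ge\tfrac12p^2d(A,A)+2p(1-p)d(A,Q)+(1-p)^2d(Q,Q)-O(\varepsilon).$$

*Proof.* Let $f(Z)=Div(Z)+(k-j)\sum_{z\in Z}d(z,Q)$, so that $d(\mu,\mu)=2f(Z)/k^2+(1-p)^2d(Q,Q)$. Starting from $Z=\emptyset$, add $j$ times the point $y\in U\setminus Z$ with the largest estimated gain

$$(k-j)\hat d(y,Q)+\pi^{-1}\sum_{z\in Z\cap R}d(y,z).$$

A point's membership in $R$ affects the run only after that point is selected. For fixed $y$, the error in the second term is therefore a martingale. It vanishes if $\pi=1$. In general, its increments are at most $b=1/\pi$ in absolute value, and its total conditional variance is at most $v=k/\pi$. Freedman's inequality [7] bounds the probability that it ever deviates by $t$ by $2\exp(-t^2/(2v+2bt/3))$. Taking $t=\varepsilon k$, all gains are accurate to within $2\varepsilon k$ with the stated probability. Summing the estimated gains of the selected points, and averaging $\hat d(\cdot,Q)$ over $Q$, gives the estimate of $d(\mu,\mu)$.

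For the inequality, maintain a set $A'\subseteq A\setminus Z$ of size $j-|Z|$, initially $A$. Let $\Psi=f(Z\cup A')-Div(A')/2$. If the selected point $z$ is in $A'$, remove it from $A'$, which does not decrease $\Psi$. Otherwise, adding $z$ to $Z$ and removing $a$ from $A'$ changes $\Psi$ by

$$f(Z+z)-f(Z+a)+\sum_{a'\in A'\setminus\{a\}}\big(d(z,a')-d(a,a')/2\big).$$

The first difference is at least $-4\varepsilon k$. By the triangle inequality, the last sum is nonnegative on average over $a\in A'$, and we choose an $a$ for which it is nonnegative. At the end, $f(Z)\ge f(A)-Div(A)/2-4\varepsilon k^2$, which is the claim. ∎

Taking $U=Q=N$ and $j=k$ gives factor 1/2 in one round with $\tilde O(n^2/k)$ queries. This is $\tilde O(n)$ when $n<k/\varepsilon$, so Sections 2.2 and 2.3 assume $n\ge k/\varepsilon$.

### 2.2 Factor 1/2 in Two or Three Rounds

We simulate many adaptive steps on a sample. This works while the sets involved are large enough to meet the sample. Sets that become too small are collected and handed to Lemma 5.

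**Filters.** The set $N$ is a filter of depth 0. If $F$ and $G\neq\emptyset$ are filters of depth at most $t$, and $\theta\in\{0,\varepsilon,\dots,1\}$, then

$$F[G,\theta]=\{y\in F:\hat d(y,G)\ge\theta\}$$

is a filter of depth at most $t+1$. We treat filters as formal expressions, each with its own stream, and use only those of depth at most $L^2$. Their number depends only on $\varepsilon$.

The filter $N$ is *$h$-visible*. The filter $F[G,\theta]$ is $h$-visible if $F$ and $G$ are, and $\Lambda(G)$ lies in its $h$-prefix. We use three sets:

- $P_h$ is the union of all $h$-prefixes, of size $O(\lambda n/h)$.
- $\Lambda_h$ is the union of the landmarks of those $h$-visible filters whose landmarks lie in their $h$-prefix, of size $O(\lambda)$.
- $U_h$ is the union of the $h$-visible filters with fewer than $h$ points, of size $O(h)$.

By induction on depth, the distances in $P_h\times P_h$ determine $\Lambda_h$ and which filters are $h$-visible. The distances from a point to $\Lambda_h$ then determine which of these filters contain it. A filter is *large* if it is $h$-visible and has at least $h$ points.

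**Algorithm 2** Filter and Complete

1. *Three-round version.* Set $h=h'=\max\{k/\varepsilon,\sqrt n\}$. Query $P_h\times P_h$, then $N\times\Lambda_h$, then $U_h\times(U_h\cap R)$.
2. *Two-round version.* Set $h=\max\{k/\varepsilon,\,n^{2/3}k^{-1/3}\}$ and $h'=\min\{n,kh\}$.
   - Query $N\times P_{h'}$ and $(P_h\cup R)\times P_h$.
   - Let $W$ be the union of the sets $F\cap R$ over $h$-visible $F$ with $|F\cap R|\le2\lambda h/k$. Query $N\times\Lambda_h$ and $U_{h'}\times W$.
3. In either version, let $U=U_h\cap U_{h'}$. For every average $Q$ of $L$ large filters, with repetition allowed, and every $j\le\min\{k,|U|\}$, compute the completion for $(Q,j)$. Return the one with the largest estimated value.

**Theorem 6.** *Filter and Complete has fractional factor 1/2 and runs in polynomial time. It makes $\tilde O(n)$ queries in three rounds, or $\tilde O(n+n^{4/3}/k^{2/3})$ queries in two.*

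*Proof.* **Queries.** The three-round version makes $\tilde O(n^2/h^2+n+h^2/k)=\tilde O(n)$ queries.

In the two-round version, the first round determines $U_{h'}$ and $W$. A Chernoff bound gives $W\supseteq U_h\cap R$, so the second round covers $U\times(U\cap R)$. The total is

$$\tilde O\big(n^2/h'+n^2/(kh)+n+h'h/k\big).$$

The first two terms are at most $n+n^{4/3}/k^{2/3}$. The last is at most $n/\varepsilon$ if $h=k/\varepsilon$, and at most $h^2=n^{4/3}/k^{2/3}$ otherwise.

In both versions, (L2) puts the landmarks of every large filter in $\Lambda_h$, so Lemma 5 applies. There are $O(k)$ completions. Each is spread, since its weights are at most $1/k+1/h$.

**Choosing filters.** Let $O_1=O\cap U$, $p=|O_1|/k$ and $e=d(O_1,O_1)$, with $e=0$ if $O_1=\emptyset$. If $p=1$, apply Lemma 5 with $Q=N$ and $A=O$. Otherwise, let $X=(x_1,\dots,x_L)$ consist of independent uniform points of $O\setminus U$, and let $\nu=pO_1+(1-p)X$. Then $\mathbb E\,d(\nu,\nu)\ge V-1/L$. Fix an $X$ with $d(\nu,\nu)\ge V-\varepsilon$.

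Consider the following process, used only in the analysis. Start with $F_1=\dots=F_L=N$. An index is *active* until it has supplied $L$ pivots. In each step, the active index $i$ with the largest $|F_i|$ supplies the pivot $G=F_i$. Every $F_j$ is then replaced by $F_j[G,\theta_j]$, where $\theta_j$ is $\hat d(x_j,G)$ rounded down to a multiple of $\varepsilon$. There are $L^2$ steps, and $x_j\in F_j$ throughout.

We claim that every pivot is large. Let $s\in\{h,h'\}$. While all pivots have at least $s$ points, (L2) keeps every $F_j$ $s$-visible. At the first pivot with fewer than $s$ points, every active $F_j$ also has fewer than $s$ points, so $x_j\in U_s$ for all active $j$.

Now suppose that index $i$ supplies the first pivot with fewer than $h$ points. Then $x_i\in U_h$. Since $h\le h'$, the first pivot with fewer than $h'$ points came no later, when $i$ was active. So $x_i\in U_{h'}$ as well. This contradicts $x_i\notin U$ and proves the claim.

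If a pivot $G$ precedes a pivot $H$ supplied by $j$, then all points of $H$ passed the test that $x_j$ set against $G$. By (L1),

$$d(H,G)\ge d(x_j,G)-3\varepsilon. \tag{2}$$

Let $Q_i$ be the pivot of index $i$ that minimizes $d(x_i,Q_i)$, and let $Q$ be the average of $Q_1,\dots,Q_L$. Let $\rho=\max_i d(x_i,Q_i)$, and let $Q^*$ be the average of the $L$ pivots of an index attaining this maximum. By (2),

$$d(Q^*,Q^*)\ge\rho-4\varepsilon .$$

**Comparing with the optimum.** If $Q_i$ precedes $Q_j$, then (2) gives

$$d(x_i,x_j)\le\rho+d(Q_i,x_j)\le\rho+d(Q_i,Q_j)+3\varepsilon .$$

Hence $d(X,X)\le d(Q,Q)+\rho+3\varepsilon$. Also $d(O_1,X)\le d(O_1,Q)+\rho$. Expanding $d(\nu,\nu)$ yields

$$V-O(\varepsilon)\le\Big[\tfrac12p^2e+2p(1-p)d(O_1,Q)+(1-p)^2d(Q,Q)\Big]+\Big[\tfrac12p^2e+(1-p^2)\rho\Big].$$

It suffices to show that each bracket is at most the value of some completion, up to $O(\varepsilon)$. For the first, use $(Q,|O_1|)$. For the second, if $e/2\le\rho$, the bracket is at most $\rho$ and we use $(Q^*,0)$. If $e/2>\rho$, then (1) gives $d(O_1,Q^*)>\rho$. The completion for $(Q^*,|O_1|)$ then has value at least

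$$\tfrac12p^2e+2p(1-p)\rho+(1-p)^2\rho-O(\varepsilon),$$

which is the second bracket up to $O(\varepsilon)$. ∎

### 2.3 Factor 3/8 in Two Rounds

Batch Greedy reaches 3/8 in three rounds. To save a round, we replace $S_1$ by a larger set $U$, whose landmarks are easier to find. This lowers the average distance between the first two batches. We recover the loss either from distances inside the last two batches or from a completion.

If $k>\sqrt n$, Theorem 6 already uses $\tilde O(n)$ queries in two rounds. So assume $k\le\sqrt n$, and let $h=\lceil n^{2/3}\rceil\ge k/\varepsilon$.

Let $g(y)=\hat d(y,N)$, and let $U$ be the $h$ points with the largest $g$. Partition $N$ into *classes* according to membership in $U$ and the values $\lfloor g(y)/\varepsilon\rfloor$ and $\lfloor\hat d(y,U)/\varepsilon\rfloor$. Each of the at most $2(L+1)^2$ possible classes has its own stream. A class is *heavy* if it has at least $\varepsilon^3k$ points. Define

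$$\Gamma(\nu)=\sum_{u\in U,\ v\notin U}\nu(u)\nu(v)\big(g(u)-g(v)\big),$$

$$\Phi(\mu_0,\dots,\mu_3)=\sum_{i<j}d(\mu_i,\mu_j)+\Gamma(\mu_2)+\Gamma(\mu_3).$$

Since $g(u)-g(v)\le d(u,v)$, we have $\Gamma(\nu)\le d(\nu,\nu)/2$. The average $\mu$ of $\mu_0,\dots,\mu_3$ therefore satisfies $d(\mu,\mu)\ge\Phi/8$.

**Algorithm 3** Four Batches

1. Query $N\times\Lambda(N)$. In the same round, query all pairs between the $h$-prefix of the stream of $U$ and the $\varepsilon^3k$-prefixes of the class streams.
2. Query $U\times(U\cap R)$, and all distances from $N$ to $\Lambda(U)$ and to the class landmarks identified in step 1.
3. For each $j\le k$, form the completion for $(N,j)$ in $U$. Its score is its estimated value.
4. For each choice of integers $0\le k_T\le|T|$ summing to $k$, one per class $T$, set $\mu_0=N$, $\mu_1=U$ and $\mu_2=\sum_T(k_T/k)T$. Among $k$-sets $\mu_3$ with $\mu_3(U)=\mu_2(U)$, choose one maximizing the estimate $\hat\Phi$. Form the average of $\mu_0,\dots,\mu_3$, with score $\hat\Phi/8$.
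5. Return the candidate with the highest score.

**Theorem 7.** *For $k\le\sqrt n$, Four Batches has fractional factor 3/8, runs in polynomial time, and makes $\tilde O(n+n^{4/3}/k)$ queries in two rounds.*

*Proof.* The number of queries is $\tilde O(n+n^2/(kh)+h^2/k)$, as claimed. The first round determines $U$, then $\Lambda(U)$, and then the class of every term in the class prefixes. By (L2), it identifies the landmarks of every heavy class. The second round determines the class of every point.

The other classes carry $O(\varepsilon)$ of the weight of $\mu_2$. So we know $d(y,\mu_i)$ to within $O(\varepsilon)$ for all $y$ and all $i\le2$, and these estimates define $\hat\Phi$. Once $\mu_3(U)$ is fixed, $\hat\Phi$ is affine in $\mu_3$, and it is maximized by sorting inside and outside $U$. There are polynomially many candidates. Each is spread and has value at least its score minus $O(\varepsilon)$.

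Let $\tau=V/2$. We must find a score of at least $3\tau/4-O(\varepsilon)$. Let $O_1=O\cap U$ and $p=|O_1|/k$. If $p=1$, step 3 suffices. Otherwise, let $a$ and $b$ be the averages of $g$ over $O_1$ and $O\setminus U$, with $a=b$ if $p=0$. By the choice of $U$, (L1) and (1),

$$a\ge b,\qquad d(N,U)\ge b-\varepsilon,\qquad pa+(1-p)b\ge\tau-\varepsilon. \tag{3}$$

*Case 1: $p\le1/2$ or $b\ge\tau$.* Take $k_T=|O\cap T|$, so that $\mu_3=O$ is an allowed choice. Since $\mu_2$ and $O$ give each class the same weight, $d(\mu_i,\mu_2)\ge d(\mu_i,O)-3\varepsilon$ for $i=0,1$, and $\Gamma(\mu_2)\ge\Gamma(O)-\varepsilon$. Moreover, $\Gamma(O)=p(1-p)(a-b)$. Applying (1) to five of the six pairs gives

$$\Phi\ge b+5\tau+2p(1-p)(a-b)-O(\varepsilon).$$

If $b\ge\tau$, this is at least $6\tau-O(\varepsilon)$. If $p\le1/2$, then $2p(1-p)\ge p$, and (3) gives the same bound. So step 4 produces the required score.

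*Case 2: $p>1/2$ and $b<\tau$.* Let $e=d(O_1,O_1)$ and $t=\tau-(1-p)b\ge p\tau$. The triangle inequality through $N$ gives

$$2\tau\le p^2e+2p(1-p)(a+b)+2(1-p)^2b+O(\varepsilon),$$

that is, $p^2e/2+p(1-p)a\ge t-O(\varepsilon)$. By (3), $pa\ge t-\varepsilon$. Up to $O(\varepsilon)$, the completion for $(N,|O_1|)$ therefore has score at least

$$\tfrac12p^2e+2p(1-p)a\ \ge\ (2-p)t\ \ge\ p(2-p)\tau\ \ge\ 3\tau/4. \qquad∎$$

### 2.4 Factor 1 in Quasi-polynomial Time

We guess the landmarks of $O$ and test every guess on a sample before looking at the remaining points. To afford a union bound over the guesses, the sets $S_1,\dots,S_L$ below use $\lambda'=\lceil C\lambda\log n\rceil$ in place of $\lambda$, for both landmarks and prefixes.

For each $j\le L$, draw a stream for $S_j$ and a sample $B_j$ of $\lceil\lambda'n/k\rceil$ independent uniform points. All guesses share these. A *guess* is a $\lambda$-tuple $\Omega$ from the $k$-prefix of one further stream, reserved for $O$.

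Given $\Omega$, define $S_1,\dots,S_L$ in turn. Order $N$ by decreasing

$$w_j(y)=\sum_{i<j}\hat d(y,S_i)+(L-j)\,d(y,\Omega),$$

breaking ties by index. Let $S_j$ be the initial segment ending at the $\lceil(1+\varepsilon)\lambda'\rceil$-th best term of $B_j$, or all of $N$ if $B_j$ has fewer terms. Put $\mu_\Omega=(S_1+\dots+S_L)/L$.

**Algorithm 4** Guess on a Sample

1. Let $B$ be the union of the samples $B_j$ and the $k$-prefixes of all streams. Query $B\times B$.
2. Choose the guess $\Omega$ maximizing $L^{-2}\sum_{i,j}d(\Lambda(S_i),\Lambda(S_j))$.
3. Query all distances from $N$ to $\Omega$ and to its sets' landmarks. Return $\mu_\Omega$.

**Theorem 8.** *Guess on a Sample has fractional factor 1 and runs in time $n^{O(\log n)}$. It makes $\tilde O(n+n^2/k^2)$ queries in two rounds. Querying $N\times B$ instead gives one round and $\tilde O(n^2/k)$ queries.*

*Proof.* There are at most $n^\lambda$ guesses, and $|B|=O(\lambda'n/k)$. By Chernoff bounds and a union bound, every guess has $k\le|S_j|\le(1+3\varepsilon)k$ for all $j$, and (L1) and (L2) hold for all these sets. Thus $\mu_\Omega$ is spread. By induction on $j$, the first round determines $S_j\cap B$ and $\Lambda(S_j)$. Applying (L1) twice shows that step 2 estimates $d(\mu_\Omega,\mu_\Omega)$ to within $2\varepsilon$.

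By (L2), $\Omega=\Lambda(O)$ is one of the guesses. For this guess, put $\nu_j=(S_1+\dots+S_j+(L-j)O)/L$, so that $\nu_0=O$ and $\nu_L=\mu_\Omega$. Fix $j$, let $\xi=S_1+\dots+S_{j-1}+(L-j)O$, and extend $d$ bilinearly. Then $|w_j(y)-d(y,\xi)|\le\varepsilon L$.

The set $S_j$ contains the $k$ points with the largest $w_j$ and at most $3\varepsilon k$ others. So $d(S_j,\xi)\ge d(O,\xi)-5\varepsilon L$, and

$$d(\nu_j,\nu_j)-d(\nu_{j-1},\nu_{j-1})\ge\frac{2d(S_j,\xi)-2d(O,\xi)-1}{L^2}\ge-11\varepsilon^2 .$$

Summing over $j$ gives $d(\mu_\Omega,\mu_\Omega)\ge V-11\varepsilon$. ∎

After rescaling $\varepsilon$, Lemma 3 and Theorems 4, 6, 7 and 8 prove part 1 of Theorem 2.

## 3 HARDNESS RESULTS

We hide the optimum inside a chain of increasingly rare clusters. Let $K$ be a large constant depending on $\varepsilon$, and let $c$ be much smaller than $\varepsilon/K^2$. Fix densities

$$1\ge\gamma_1\ge\gamma_2\ge\gamma_3=2Kk/n,\qquad\gamma_4=2k/n .$$

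Give every point an independent uniform number in $[0,1]$, and let $M_i$ be the set of points whose number is at most $\gamma_i$. The points of $M_4$ are *special*. The *clusters* are $N\setminus M_1$, $M_1\setminus M_2$, $M_2\setminus M_3$ and $M_3\setminus M_4$.

Two points are at distance 0 if they share a cluster, 2 if both are special, and 1 otherwise. The triangle inequality holds. Replacing 0 by an arbitrarily small positive number gives a metric and changes the bounds arbitrarily little.

By a Chernoff bound, $\mathbb E[Div(O)]\ge(1-e^{-k/4})k(k-1)$. If at most $t$ clusters are nonempty, a $k$-set $S$ with $s$ special points has

$$Div(S)\le\frac{t-1}{2t}k^2+2sk. \tag{4}$$

The leading coefficients for $t=2,3,4$ are 1/4, 1/3 and 3/8. By averaging over random choices, it suffices to consider deterministic algorithms.

**Lemma 9.** *Let $s$ be the number of special points returned by an algorithm with $q$ queries. In one round, $\mathbb E s\le k/K+2q\gamma_3^2$. In two rounds,*

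$$\mathbb E s\le\frac kK+2q\Big(k\gamma_2\gamma_3+\gamma_1\gamma_3+\frac{\gamma_3^2}{\gamma_1\gamma_2}\Big).$$

*Proof.* Call a point *exposed* if it belongs to a queried pair contained in $M_3$. The answer to any other query is determined by $M_1,M_2,M_3$. Condition on these sets, and reveal whether a point is special when it becomes exposed. This determines the run, and each unexposed point of $M_3$ is still special with probability $1/K$. If $E$ is the number of exposed points, then

$$\mathbb E s\le k/K+\mathbb E\min\{k,E\}.$$

In one round, $\mathbb E E\le2q\gamma_3^2$, which proves the first bound.

For two rounds, call the instance *bad* if a first-round query joins a point of $M_3$ to another point of $M_2$. This has probability at most $2q\gamma_2\gamma_3$, and it accounts for the first term in parentheses.

Simulate the algorithm, answering its first round as if $M_2$ were a single cluster. Unless the instance is bad, these answers are correct and the first round exposes nothing. It therefore suffices to count the points exposed by the simulated second round.

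Let $Y$ be the set of points of $M_1$ that are queried against another point of $M_1$ in the first round, and let $X=Y\cap M_2$. The set $Y$ depends only on $M_1$. The simulated answers, and hence the simulated second-round queries, depend only on $M_1$ and $X$.

We have $\mathbb E|X\cap M_3|\le2q\gamma_1\gamma_3$, which bounds the exposed points in $X$. Given $M_1$ and $X$, points belong to $M_3$ independently, with probability $\gamma_3/\gamma_2$ inside $X$ and at most $\gamma_3/\gamma_1$ outside $X$. So a second-round query exposes a given endpoint outside $X$ with probability at most $\gamma_3^2/(\gamma_1\gamma_2)$. Summing over the at most $2q$ endpoints gives the last term. ∎

*Proof of Theorem 2, part 2.* For the factors below 1/2, use the following parameters.

| rounds | $q^-$ | $\gamma_1$ | $\gamma_2$ | clusters $t$ |
|---|---|---|---|---|
| 1 | $n^2/k$ | $\gamma_3$ | $\gamma_3$ | 2 |
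| 2 | $n^{4/3}/k$ | $n^{-1/3}$ | $n^{-1/3}$ | 3 |
| 2 | $n^{4/3}/k^{2/3}$ | $k^{2/3}n^{-1/3}$ | $(kn)^{-1/3}$ | 4 |

In the three rows, the assumption $n\le c\,q^-$ gives $k\le cn$, $k\le cn^{1/3}$ and $\gamma_1\le c$, respectively. In the last row, $\gamma_3/\gamma_2=2K\gamma_1^2$. So the densities are correctly ordered in every case.

Substituting $q\le c\,q^-$ into Lemma 9 gives $\mathbb E s\le(1/K+16cK^2)k$ in each row. By (4), the factor is less than $(t-1)/(2t)+\varepsilon$ once $K$ and $k$ are large and $c$ is small.

For factor 1/2 and any number of rounds, keep only the set $M_4$. Put distance 2 between special points and 1 between all other pairs. On all-ones answers, the algorithm makes a fixed set of queries and returns a fixed $k$-set. The true run differs with probability at most $q\gamma_4^2\le4c$. The fixed set has expected diversity $\binom k2(1+\gamma_4^2)\le\binom k2(1+4c)$. Hence $\mathbb E[Div(S)]\le\binom k2(1+8c)$, and the factor is less than $1/2+\varepsilon$. ∎

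The one-round bound in Lemma 9 is linear in $q$, so it also holds when $q$ is the expected number of queries. A random clustering onto $m$ machines places $\binom n2/m$ pairs on a common machine in expectation. Thus, for $k\ge k_0$ and $k/c\le m\le n$, every algorithm that evaluates distances only within machines has factor below $1/4+\varepsilon$. This includes Distributed Diameter.
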